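# Which entire D-finite functions can be evaluated as a quotient of two positive series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevillard and Mezzarobba evaluate the Airy function $\operatorname{Ai}(x)$, $x>0$, without cancellation by writing it as a quotient of two series with nonnegative coefficients. They ask to which D-finite functions this approach extends. We answer the question for real entire D-finite functions $y$ that are positive on $[0,\infty)$. For rational $\kappa>0$, such a function is a quotient of two D-finite series with nonnegative coefficients and growth $\exp(O(|z|^\kappa))$ if and only if it has this growth itself and satisfies one inequality on circles. The denominator can then be a polynomial times a Mittag-Leffler function. For each $y$ meeting the condition and each fixed $\varepsilon>0$, we obtain $p$ bits of $y(x)$ in $O(p+x^\kappa)$ operations at precision $(1+\varepsilon)p+O(\log(p+x+1))$, whatever the order of the recurrences involved. The constants depend on $y$ and $\varepsilon$ and are not made explicit.

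---

Summing the Taylor series of an entire function $y$ at a large point $x>0$ often loses many digits, because the terms are much larger than their sum. One remedy is to write
$$y=G/F,$$
where $F\neq0$ and $G$ are entire and have nonnegative Taylor coefficients. We call $(F,G)$ a *positive pair* for $y$. The growth of the pair determines how many terms must be summed.

Gawronski, Müller and Reinhard [9] proposed to choose multipliers $F$ by inspecting the Phragmén–Lindelöf indicator of $y$ (the "GMR method"). Chevillard and Mezzarobba [5] turned this into a rigorous multiple-precision algorithm for $\operatorname{Ai}$. They found a positive pair of order $3/2$ and computed the coefficients of $G$ by Miller's backward recurrence. Their algorithm gives $p$ bits in $O(p+x^{3/2})$ operations with a logarithmic number of guard bits. They left open the general construction of auxiliary series, the treatment of recurrences with more than three terms, and the description of a class of D-finite functions to which the method applies. (A function is *D-finite* if it satisfies a nonzero linear differential equation with polynomial coefficients.)

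This article addresses these three points for real entire functions that are positive on $[0,\infty)$. Let $\mathcal E_\kappa$ be the class of entire functions bounded by $C\exp(C|z|^\kappa)$ for some $C$. For D-finite $y$ and rational $\kappa>0$, Theorem 1 says that a D-finite positive pair exists in $\mathcal E_\kappa$ exactly when $y\in\mathcal E_\kappa$ and, for some $C\ge0$,
$$|y(re^{i\theta})|\le y(r)\exp(Cr^\kappa\theta^2),\qquad r\ge1,\ |\theta|\le\pi. \tag{A}$$
A single family of denominators serves for all such $y$. Theorem 2 drops D-finiteness and characterizes, by their zeros, the functions that have a positive pair of finite order. In particular, if $y\in\mathcal E_\rho$ has no zero in some sector around the positive axis, it has a positive pair in $\mathcal E_\rho$. Theorem 3 extends the evaluation theorem of [5] to every function that satisfies the conditions of Theorem 1.

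For polynomials, positive pairs go back to Poincaré and Pólya [18], and exponential multipliers to Fekete and Pólya [7]. Motzkin and Straus [15] studied divisors of power series with positive coefficients. We know of no earlier criterion that controls both growth and D-finiteness. Our positivity proof uses the saddle point method [8, Chap. VIII], as do [5] for $\operatorname{Ai}$ and [2] for powers of polynomials.

On the numerical side, solving a recurrence as a boundary value problem is classical [13], [16], and QR factorization is used for related systems in [17]. We combine this idea with Tikhonov regularization to get a precision bound for all recurrences with polynomial coefficients. Like [5], we count floating-point operations and guard bits. We do not claim to improve on the bit complexity of binary splitting [11].

Section I studies condition (A). Sections II and III construct $F$ and $G$ and prove Theorems 1 and 2. Sections IV to VI contain the algorithm and its error analysis.

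## I. A quantitative GMR condition

Condition (A) refines the observation of [9] that the indicator should be maximal in the direction of evaluation. We first relate it to the behaviour of $y$ along the axis.

**Notation 1.** In this section $y$ is real entire and positive on $[1,\infty)$. We write $r=e^s$, $R=r^\kappa$ and
$$\ell(s)=\log y(e^s),\qquad f_s(w)=\frac{y(re^w)}{y(r)}\,e^{-\ell'(s)w}.$$

Besides (A), we consider the condition
$$\ell''(s)=O(e^{\kappa s}),\qquad s\ge0. \tag{B}$$
Both conditions hold on any bounded range of $r$. For (A), this is because $|y(re^{i\theta})/y(r)|^2$ is smooth, even in $\theta$, and equal to $1$ at $\theta=0$.

**Lemma 1.** *If (A) and (B) hold, there are constants $C_1,C_2,C_3$ such that, for $s\ge2\pi$, we have $|\ell'(s)|\le C_3R$ and*
$$|f_s(w)|\le e^{C_1R|w|^2}\quad(|w|\le2\pi),\qquad |f_s(i\theta)-1|\le C_2R\theta^2e^{C_1R\theta^2}\quad(|\theta|\le\pi).$$

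*Proof.* The bound on $\ell'$ follows by integrating (B). By periodicity, (A) holds for all real $\theta$. Hence
$$\log|f_s(\sigma+i\theta)|\le \ell(s+\sigma)-\ell(s)-\ell'(s)\sigma+Ce^{\kappa\sigma}R\theta^2,$$
and (B) gives the bound on $|f_s|$. Take $C_2=1+e^{C_1}$. The last bound is immediate when $R\theta^2\ge1$. Otherwise it follows from Schwarz's lemma on $|w|\le R^{-1/2}$, since $f_s-1$ vanishes to order at least two at $0$. ∎

We use the Hukuhara–Turrittin theorem [20, Theorem 19.1] in the following weak form.

**Lemma 2.** *Consider a linear differential equation of order $d$ with polynomial coefficients. On some sector $|z|\ge r_1$, $|\arg z|\le\theta_1$, its companion system has a fundamental matrix $\Phi(z)\operatorname{diag}(e^{Q_1(z)},\dots,e^{Q_d(z)})$. Here the $Q_j$ are polynomials in a root $z^{1/v}$ without constant term, $\Phi$ is holomorphic, and $\|\Phi(z)^{\pm1}\|\le|z|^{O(1)}$.*

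The next proposition is what allows a single inequality to characterize positive pairs.

**Proposition 1.** *If $y\in\mathcal E_\kappa$ is D-finite, then (A) implies (B).*

*Proof.* **First bounds.** We have $\log|y(re^{i\theta})|=\ell(s)-\frac12\ell''(s)\theta^2+O(\theta^4)$ as $\theta\to0$. So (A) gives
$$\ell''(s)\ge-2Ce^{\kappa s}. \tag{1}$$
The function $\psi(s)=\ell(s)+2C\kappa^{-2}e^{\kappa s}$ is therefore convex. It lies above its tangent at $0$ and below $O(e^{\kappa s})$. From $\psi'(0)\le\psi'(s)\le\psi(s+1)-\psi(s)$ we get $\ell'(s)=O(R)$.

**The exponential parts.** Write the vector $(y,\dots,y^{(d-1)})$ as a combination of the columns of the matrix in Lemma 2. Let $J$ index the columns that occur. Then $y=\sum_{j\in J}A_je^{Q_j}$ in the sector, with $A_j$ holomorphic and polynomially bounded. The bound on $\Phi^{-1}$ gives
$$|e^{Q_j(z)}|\le|z|^{O(1)}\max_{k<d}|y^{(k)}(z)|,\qquad j\in J.$$
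On the disc of radius $r^{-\kappa}$ around $re^{i\theta}$, condition (A) and $\ell'=O(R)$ show that $|y|=O(y(r)e^{CR\theta^2})$. Cauchy's estimates then yield
$$\operatorname{Re}Q_j(re^{i\theta})\le\ell(s)+CR\theta^2+O(\log r),\qquad j\in J,\ |\theta|\le\theta_1. \tag{2}$$

Write $Q_j=P_j+iS_j$, where $P_j$ and $S_j$ have real coefficients. Let $P$ be the $P_j$, $j\in J$, that is eventually largest on the positive axis. Call $j\in J$ *dominant* if $P_j=P$. The expansion of $y$, together with (2) at $\theta=0$, gives
$$\ell(s)=P(r)+O(\log r). \tag{3}$$
In particular $\deg P\le\kappa$.

Suppose that $j$ is dominant and that $S_j$ has leading term $\lambda z^\beta$. As $r\to\infty$ and $\theta\to0$,
$$\operatorname{Re}Q_j(re^{i\theta})=P(r)+O(R\theta^2)-(\lambda\beta+o(1))r^\beta\theta .$$
Take $\theta=\pm R^{-1/2}$ with $\lambda\theta<0$. By (2) and (3), $r^{\beta-\kappa/2}=O(\log r)$. Hence $\deg S_j\le\kappa/2$ for all dominant $j$.

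**Approximation by exponential polynomials.** Put $z=r\exp(\tau/\sqrt R)$ and
$$g_s(\tau)=y(z)e^{-P(z)},\qquad -1\le\tau\le1.$$
By (3), $g_s(0)\ge r^{-O(1)}$. The terms of $g_s$ that are not dominant tend to zero in $C^2[-1,1]$ faster than any power of $r$.

For dominant $j$, the real number $\omega_j=rS_j'(r)/\sqrt R$ stays bounded. On the complex disc $|\tau|\le R^{1/4}$ we have $S_j(z)=S_j(r)+\omega_j\tau+O(1)$. So $A_j(z)e^{iS_j(z)-i\omega_j\tau}$ is holomorphic and bounded by $r^{O(1)}$ there. Its Taylor polynomial of degree less than $D$ approximates it to within $O(r^{O(1)}R^{-D/4})$ on $|\tau|\le2$. Fixing $D$ large enough, we obtain
$$g_s=h_s+o(g_s(0))\quad\text{in }C^2[-1,1],$$
where $h_s$ is annihilated by $\prod_{j\text{ dominant}}(d/d\tau-i\omega_j)^D$. This is a monic operator of fixed order $D'$, with coefficients that are constant in $\tau$ and bounded in $s$.

**Compactness.** If (B) fails, then by (1) we have $\ell''(s)/R\to+\infty$ along a sequence $s\to\infty$. Along it, $(\log g_s)''(0)\to+\infty$. Set $m_s=\max_{k<D'}|h_s^{(k)}(0)|$, so that $m_s\ge(1-o(1))g_s(0)$. On a subsequence, the $\omega_j$ and the initial values of $h_s/m_s$ converge. Then $h_s/m_s$, and with it $g_s/m_s$, converges in $C^2[-1,1]$ to a nonzero entire function $h$.

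By (1), there is a constant $C'$ for which all the functions $\log g_s(\tau)+C'\tau^2$ are convex. Passing to the limit gives
$$h(\tau/2)^2\le e^{C'\tau^2/2}h(0)h(\tau),\qquad -1\le\tau\le1.$$
If $h(0)=0$, then $h$ vanishes on an interval, which is impossible. Thus $h(0)>0$, and $(\log g_s)''(0)$ has a finite limit. This is a contradiction. ∎

In practice, it is often easier to locate the zeros of $y$ than to check (A). For $c>0$ and $K\ge0$, let
$$\Omega(c,K)=\{z:\ |z|\ge1,\ |\arg z|\le c|z|^{-K}\}.$$

**Proposition 2.** *Let $y\in\mathcal E_\rho$ be positive on $[0,\infty)$ and have no zero in $\Omega(c,K)$. Then (A) and (B) hold for every $\kappa>\rho+2K$. If $K=0$, they hold for $\kappa=\rho$.*

*Proof.* Let $r$ be large. Put $\delta=c_1r^{-K}$, with $c_1\le1/10$ so small that $re^w\in\Omega(c,K)$ for $|w|\le4\delta$. Put $\Lambda=r^\rho\log(1/\delta)$. In both cases of the statement, $\Lambda/\delta^2=O(R)$.

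We apply the minimum modulus theorem [12, Chap. I, Theorem 11] to $y/y(0)$. For $0<\eta<1$, it gives $\log|y(z)|\ge-O(r^\rho\log(e/\eta))$ on $|z|\le2r$, outside discs of total radius at most $8\eta r$. With $\eta=\delta/20$, these discs cannot cover $[r,re^\delta]$. So $\ell(s+\sigma)\ge-O(\Lambda)$ for some $\sigma\in[0,\delta]$.

The function $\ell(s+w)$ is holomorphic on $|w|\le4\delta$, with real part at most $O(r^\rho)$. The Borel–Carathéodory inequality on $|w-\sigma|\le3\delta$ gives $\ell(s+w)=O(\Lambda)$ for $|w|\le3\delta/2$. By Cauchy's estimate, $\ell''(s+w)=O(\Lambda/\delta^2)$ for $|w|\le\delta$.

This proves (B). Since $\ell'(s)$ is real, it also proves (A) for $|\theta|\le\delta$. For $|\theta|\ge\delta$, we have $\log|y(re^{i\theta})|-\ell(s)\le O(\Lambda)\le O(R\theta^2)$. ∎

## II. The auxiliary series $F$

An exponential $\exp(z^\kappa)$ is entire only for integer $\kappa$. We use instead the Mittag-Leffler function and set
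$$E(z)=\sum_{n\ge0}\frac{z^n}{\Gamma(1+n/\kappa)},\qquad F(z)=(1+z)^mE(az), \tag{4}$$
with $a>0$ and $m\in\mathbb N$. All coefficients of $F$ are positive. If $\kappa=u/v$ is rational, the coefficients of $E$ satisfy the two-term recurrence
$$(1+n/\kappa)(2+n/\kappa)\cdots(v+n/\kappa)\,E_{n+u}=E_n,$$
so $F$ is D-finite.

**Lemma 3.** *Let $\theta_0=\min(\pi,\pi/(2\kappa))$ and $c_0=\cos\kappa\theta_0\in[0,1)$. Uniformly for $r\ge1$ and $|\theta|\le\pi$,*
$$E(re^{i\theta})=\kappa\exp(r^\kappa e^{i\kappa\theta})\,\mathbf 1_{|\theta|\le\theta_0}+O(e^{c_0r^\kappa}).$$
*In particular $F\in\mathcal E_\kappa$.*

*Proof.* The classical expansion [6, §18.1] gives
$$E(re^{i\theta})=\kappa\sum_k\exp\bigl(r^\kappa e^{i\kappa(\theta+2\pi k)}\bigr)+O(1),$$
summed over the integers $k$ with $|\theta+2\pi k|\le\pi/(2\kappa)$. A term with $k\ne0$ can occur only if $\kappa\le1/2$. Its modulus is then at most $\exp(r^\kappa\cos\kappa\pi)$. ∎

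The factor $(1+z)^m$ corrects finitely many coefficients.

**Lemma 4.** *Let $H$ be real entire and positive on $[0,\infty)$, with $H_n>0$ for all $n\ge n_1$. Then all coefficients of $(1+z)^mH$ are positive for $m$ large enough.*

*Proof.* The partial sum $H^{[n_1]}$ of degree $n_1$ is positive on some interval $[x_1,\infty)$. Every later partial sum is at least as large there. On $[0,x_1]$, the partial sums converge uniformly to $H$. So some $H^{[N]}$ with $N\ge n_1$ is positive on $[0,\infty)$.

By Pólya's theorem [18], for large $m$ the product $(1+z)^mH^{[N]}$ has positive coefficients in all degrees up to $N+m$. The series $(1+z)^m(H-H^{[N]})$ has nonnegative coefficients, which are positive beyond degree $N$. ∎

## III. The modified series $G$

We now show that a large enough $a$ makes $G=Fy$ positive. On a large circle, $E(az)$ acts as a Gaussian window around the positive axis. Increasing $a$ narrows the window until $f_s$ is almost constant on it.

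**Proposition 3.** *Let $y$ be real entire, positive on $[0,\infty)$, and satisfy (A) and (B). For every large enough $a$, there is an $m$ such that $Fy$ has positive coefficients.*

*Proof.* Let $H(z)=y(z)E(az)$ and $b=a^\kappa$. With the constants of Lemma 1, which do not depend on $a$, assume that
$$b>\max\Bigl(\frac{12C_1}{\kappa^2},\ \frac{6C_2}{\kappa^2},\ \frac{C_3}{\kappa},\ \frac{\pi^2C_1+1}{1-c_0}\Bigr).$$
Put $T=bR$. The continuous function $s\mapsto\ell'(s)+\kappa T$ tends to infinity. For large $n$ we can therefore choose $s$ with $\ell'(s)+\kappa T=n$, and $s\to\infty$ as $n\to\infty$. Cauchy's formula and Lemmas 1 and 3 give
$$\frac{2\pi H_nr^n}{\kappa\,y(r)e^{T}}=\int_{-\theta_0}^{\theta_0}f_s(i\theta)\exp\bigl(T(e^{i\kappa\theta}-1-i\kappa\theta)\bigr)\,d\theta+O(e^{-R}).$$

On this interval, $1-\cos\kappa\theta\ge\kappa^2\theta^2/3$. If $f_s$ is replaced by $1$, dominated convergence shows that the integral is $(1+o(1))I$, where $I=\kappa^{-1}\sqrt{2\pi/T}$. By Lemma 1, the replacement changes the integral by at most
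$$C_2R\int_{\mathbb R}\theta^2e^{-\kappa^2T\theta^2/4}\,d\theta=\frac{2\sqrt2\,C_2}{\kappa^2b}\,I<\frac I2 .$$
As $e^{-R}=o(I)$, the real number $H_n$ is positive for large $n$. Lemma 4 concludes the proof. ∎

**Theorem 1.** *Let $y$ be a real entire D-finite function, positive on $[0,\infty)$, and let $\kappa>0$ be rational. The following are equivalent.*

1. *The function $y$ has a positive pair of D-finite functions in $\mathcal E_\kappa$.*
2. *The function $y$ belongs to $\mathcal E_\kappa$ and satisfies (A).*
3. *The function $y$ belongs to $\mathcal E_\kappa$ and, for every large enough $a$, there is an $m$ such that $(1+z)^mE(az)y(z)$ has positive coefficients.*

*Proof.* Propositions 1 and 3 show that 2 implies 3. Products of D-finite functions are D-finite, so 3 implies 1.

Assume 1, and let $(F,G)$ be the pair. Both functions are positive on $[1,\infty)$ and satisfy (A) with $C=0$. By Proposition 1, both satisfy (B). So Lemma 1 applies to the functions $f_s^F$ and $f_s^G$ attached to them, with a common constant $C_1$. Moreover $f_s=f_s^G/f_s^F$.

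Fix $s\ge2\pi$ and $0<|\theta|\le\pi$. Let $\mu(f)$ denote the mean of $\log^+|f|$ on the circle $|w|=2|\theta|$. Since $f_s^F(0)=1$, Jensen's formula gives $\mu(1/f_s^F)\le\mu(f_s^F)$. The function $f_s$ is entire, and the Poisson kernel of this circle at $i\theta$ is at most $3$. Hence
$$\log\frac{|y(re^{i\theta})|}{y(r)}=\log|f_s(i\theta)|\le3\mu(f_s)\le3\bigl(\mu(f_s^G)+\mu(f_s^F)\bigr)\le24C_1R\theta^2 .$$
This is (A). Together with $y(r)\le G(r)/F(1)$ for $r\ge1$, it also shows that $y\in\mathcal E_\kappa$. ∎

**Theorem 2.** *Let $y$ be a real entire function of finite order, positive on $[0,\infty)$ but not necessarily D-finite. Then $y$ has a positive pair of finite order if and only if it has no zero in some $\Omega(c,K)$.*

*In that case, if $y\in\mathcal E_\rho$, there is a positive pair in $\mathcal E_\kappa$ with $F$ of the form (4) for every $\kappa>\rho+2K$. If $K=0$, there is one for $\kappa=\rho$.*

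*Proof.* Sufficiency follows from Propositions 2 and 3. Conversely, let $(F,G)$ be a positive pair with $G\in\mathcal E_K$. For $r\ge1$, the numbers $\pi_n=G_nr^n/G(r)$ are nonnegative and sum to $1$. By convexity of the exponential,
$$\sum_n n\pi_n\le\log\frac{G(er)}{G(r)}=O(r^K).$$
Thus $|G(re^{i\theta})/G(r)-1|\le|\theta|\sum_n n\pi_n<1$ on $\Omega(c,K)$ for small $c$. Every zero of $y$ is a zero of $G$. ∎

**Examples.** The case $K=0$ covers $\operatorname{Ai}$ and $-\operatorname{Ai}'$ with $\kappa=3/2$, $\operatorname{erfc}$ with $\kappa=2$, and ${}_1F_1(\alpha;\beta;-z)$, $0<\alpha<\beta$, with $\kappa=1$. Each of these is positive on $[0,\infty)$ and has a nonvanishing asymptotic equivalent in a sector around the axis.

The function $2+\cos z$ has order $1$, but its D-finite positive pairs need $\kappa\ge2$. Indeed $\ell''=-r^2/3$ at $r\in2\pi\mathbb N$, so (1) fails for $\kappa<2$. The value $\kappa=2$ is attained. For $r|\theta|\le1$, (A) holds because $\log y$ has bounded derivatives on $|\operatorname{Im}z|\le1$. For $r|\theta|\ge1$, it follows from $|y(re^{i\theta})|\le3e^{r|\theta|}$.

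The positive D-finite function $1+\cos z+e^{-z}$ has no positive pair of finite order at all. Otherwise, Theorem 2 and Proposition 2 would give (B) for some $\kappa$, whereas $\ell''=r^2e^r-r$ at the odd multiples of $\pi$.

When an asymptotic equivalent is available, admissible values of $a$ can be read off the indicator
$$h_y(\theta)=\limsup_{r\to\infty}r^{-\kappa}\log|y(re^{i\theta})| .$$
We use three standard facts about a nonzero $y\in\mathcal E_\kappa$ [12, Chap. I]. The indicator is continuous. For each $\eta>0$, we have $\log|y(re^{i\theta})|\le(h_y(\theta)+\eta)r^\kappa$ for large $r$, uniformly in $\theta$. Finally, $h_y(\theta)+h_y(\theta+\pi/\kappa)\ge0$.

**Proposition 4.** *Let $y\in\mathcal E_\kappa$ be real and positive on $[0,\infty)$. Suppose that $y(z)\sim cz^\beta e^{P(z)}$ uniformly in a sector around the positive axis, where $c>0$, $\beta$ is real, and $P$ is a finite real combination of powers $z^\gamma$ with $0<\gamma\le\kappa$. The conclusion of Proposition 3 holds for every $a$ such that $b=a^\kappa$ satisfies*
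$$h_y(\theta)+b\cos\bigl(\kappa\min(|\theta|,\theta_0)\bigr)<h_y(0)+b,\qquad0<|\theta|\le\pi. \tag{5}$$

*Proof.* Near $0$ we have $h_y(\theta)=h_y(0)\cos\kappa\theta$, so (5) forces $\lambda=h_y(0)+b>0$. Put $Q=P+bz^\kappa$, whose leading term is $\lambda z^\kappa$. In a narrow sector, $H(z)=y(z)E(az)\sim c\kappa z^\beta e^{Q(z)}$, and $\operatorname{Re}Q(re^{i\theta})-Q(r)\le-c'R\theta^2$ for some $c'>0$ and large $r$.

Choose $r$ with $rQ'(r)=n$. By dominated convergence, the arc in this sector contributes $(1+o(1))\sqrt{2\pi/(\lambda\kappa^2R)}$ to
$$\frac{2\pi H_nr^n}{H(r)}=\int_{-\pi}^{\pi}\frac{H(re^{i\theta})}{H(r)}e^{-in\theta}\,d\theta .$$
By (5), Lemma 3 and the uniform indicator bound, the rest of the circle contributes $O(e^{-c''R})$ with $c''>0$. So $H_n>0$ for large $n$, and Lemma 4 applies. ∎

For the Airy function, the general construction comes arbitrarily close to the smallest possible growth.

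**Corollary 1.** *For $y=\operatorname{Ai}$ and $\kappa=3/2$, every type $a^{3/2}>4/3$ is admissible in (4). Every positive pair for $\operatorname{Ai}$ in $\mathcal E_{3/2}$ has $h_F(0)\ge4/3$. The pair of [5], for which $h_F(0)=4/3$, therefore has minimal type.*

*Proof.* We have $\operatorname{Ai}(z)\sim\exp(-\frac23z^{3/2})/(2\sqrt\pi z^{1/4})$ away from the negative axis, and $h_y(\theta)=-\frac23\cos\frac{3\theta}2$. Condition (5) reduces to $b>4/3$.

For any positive pair, the same equivalent gives $h_G=h_F+h_y$ at $0$ and at $2\pi/3$. The values $h_F(2\pi/3)$ and $h_F(4\pi/3)$ are equal by symmetry, and their sum is nonnegative. Hence
$$h_F(0)-\tfrac23=h_G(0)\ge h_G(2\pi/3)\ge\tfrac23.\qquad∎$$

## IV. Roundoff error analysis

We work in binary floating-point arithmetic of precision $t$, with unbounded exponents and correctly rounded $+,-,\times,/,\sqrt{\ }$.

The function to be evaluated is fixed. The algorithm uses finitely many real constants attached to it, such as recurrence coefficients and initial terms. These are assumed available at precision $t$, as $\Gamma(2/3)$ is in [5]. To choose scalings, we also evaluate logarithms and powers to a number of bits logarithmic in the problem size. Each such evaluation counts as one operation. Norms are Euclidean.

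We need the following standard facts on least squares. See [4, §6.2] for the cost and [10, Chaps. 19–20] for the backward error.

**Lemma 5.** *Let $\mathbf A$ have $k$ rows and full column rank, with the nonzero entries of each row confined to $O(1)$ consecutive columns. Sort the rows by their first nonzero column. Then Givens rotations and back substitution minimize $\|\mathbf AW-\mathbf b\|$ in $O(k)$ operations.*

*There is $\omega=k^{O(1)}2^{-t}$ such that, if $\omega\|\mathbf A\|<\sigma_{\min}(\mathbf A)$, the computed vector is the exact minimizer for perturbed data with $\|\Delta\mathbf A\|\le\omega\|\mathbf A\|$ and $\|\Delta\mathbf b\|\le\omega\|\mathbf b\|$.*

## V. Evaluation of the coefficients

In [5], the coefficients of $G$ form the minimal solution of a three-term recurrence, so that Miller's method and the bounds of [14] apply. In general they need be neither minimal nor dominant. We therefore give an algorithm for an arbitrary solution.

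Let $(u_n)$ be a real sequence that is not eventually zero and satisfies a linear recurrence with polynomial coefficients. Write the recurrence as
$$U_{n+1}=A(n)U_n,\qquad U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T},\qquad A\in\mathrm{GL}_d(\mathbb R(n)).$$

**Lemma 6.** *For some $n_0\ge2$, this system has on $n\ge n_0$ a fundamental matrix $\Phi(n)\operatorname{diag}(e^{q_1(n)},\dots,e^{q_d(n)})$ with $\|\Phi(n)^{\pm1}\|\le n^{O(1)}$. Each $q_j$ has the form $\lambda_0n\log n+\sum_{i=1}^v\lambda_in^{i/v}$, with real $\lambda_i$.*

This is a weak form of the Birkhoff–Trjitzinsky theorem [3], with powers of $n$, logarithms and factors of modulus one absorbed in the complex matrix $\Phi$. It also follows from the formal classification of difference systems [19, Chap. 6], truncated at high order, and the discrete Levinson theorem [1].

Among the $q_j$ whose columns occur in $U_n$, let $q$ be the one that is eventually largest. Then
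$$n^{-O(1)}e^{q(n)}\le\|U_n\|\le n^{O(1)}e^{q(n)}. \tag{6}$$
Put $\delta_j=q_j-q$. After increasing $n_0$, each $\delta_j$ is either nonincreasing, or positive and increasing. In the second case we call $j$ *rising*. For such $j$, $\delta_j(n)$ is within constant factors of $n^{\alpha_j}$, with $0<\alpha_j\le1$, or of $n\log n$. Let $\alpha$ be the minimum of $1$ and the $\alpha_j$.

The algorithm rescales the sequence so that it has polynomial size. It then looks for a vector of moderate norm that almost satisfies the recurrence. The constant $B_0$ is fixed in the proof below.

> **Algorithm 1: Evaluation of $(u_n)$**
>
> *Input:* a cutoff $L>n_0$ and a precision $t$. *Output:* $\hat u_n$ for $n_0\le n\le L$.
>
> 1. Compute integers $e_n=q(n)/\log2+O(1)$ and the matrices $\tilde A_n=2^{e_n-e_{n+1}}A(n)$.
> 2. For $W=(W_{n_0},\dots,W_L)$ with $W_n\in\mathbb R^d$, define
> $$MW=\bigl(W_{n_0},\ (W_{n+1}-\tilde A_nW_n)_{n_0\le n<L}\bigr),\qquad b=(2^{-e_{n_0}}U_{n_0},0,\dots,0).$$
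> 3. Set $\eta=2^{B_0\lceil\log_2L\rceil-t}$. Compute a minimizer $\hat W$ of $\|MW-b\|^2+4\eta^2\|W\|^2$ by the method of Lemma 5.
> 4. Return the first component of each $2^{e_n}\hat W_n$.

**Proposition 5.** *There is a constant $B$ such that, if $2^t\ge L^B$, Algorithm 1 takes $O(L)$ operations and*
$$|\hat u_n-u_n|\le L^Be^{q(n)}\Bigl(2^{-t}+\max_{j\text{ rising}}\min\bigl(2^{-t}e^{\delta_j(n)},\,e^{\delta_j(n)-\delta_j(L)}\bigr)\Bigr).$$
*The maximum is zero if no index is rising.*

*Proof.* **The residual is small.** Let $V_n=2^{-e_n}U_n$. Then $MV=b$, and $\|V\|\le L^{O(1)}$ by (6). Since $q(n+1)-q(n)=O(\log n)$, we also have $\|M\|\le L^{O(1)}$. The entries of $M$ and $b$ are computed with absolute error $L^{O(1)}2^{-t}$.

Take $B$ large enough that $2\eta\le1$. Step 3 is a banded least squares problem with
$$\mathbf A=\begin{pmatrix}M\\2\eta I\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}b\\0\end{pmatrix}.$$
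The lower block is stored exactly, so the stored matrix has $\sigma_{\min}\ge2\eta$. Choose the integer $B_0$ so that the errors in the data and the backward errors of Lemma 5 add up to at most $\eta$. That lemma then applies and gives the operation count. It shows that $\hat W$ is the exact minimizer for data within $\eta$ of $\mathbf A$ and of $\mathbf b$.

Comparing $\hat W$ with $V$ in the perturbed problem, and using $\|\mathbf AV-\mathbf b\|=2\eta\|V\|$, we get
$$2\eta\|\hat W\|\le\|\mathbf A\hat W-\mathbf b\|\le3\eta\|V\|+2\eta+\eta\|\hat W\| .$$
Hence $\|\hat W\|\le3\|V\|+2$ and $\|M\hat W-b\|\le\eta(6\|V\|+4)$. The error $D=\hat W-V$ thus satisfies
$$\|D\|\le L^{O(1)},\qquad\|MD\|\le L^{O(1)}2^{-t}. \tag{7}$$

**Each mode of the error is small.** Define $Z_n$ by $2^{e_n}D_n=\Phi(n)\operatorname{diag}(e^{q_j(n)})Z_n$, and put $Z_{n_0-1}=0$. For $n_0<k\le L$,
$$Z_k-Z_{k-1}=\operatorname{diag}(e^{-q_j(k)})\,\Phi(k)^{-1}\,2^{e_k}(D_k-\tilde A_{k-1}D_{k-1}).$$
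So (7) gives
$$|Z_{k,j}-Z_{k-1,j}|\le L^{O(1)}2^{-t}e^{-\delta_j(k)}\quad(n_0\le k\le L),\qquad|Z_{L,j}|\le L^{O(1)}e^{-\delta_j(L)} .$$
On the other hand,
$$|\hat u_n-u_n|\le L^{O(1)}e^{q(n)}\max_je^{\delta_j(n)}|Z_{n,j}| .$$

If $\delta_j$ is nonincreasing, summing the increments from $n_0$ to $n$ gives $e^{\delta_j(n)}|Z_{n,j}|\le L^{O(1)}2^{-t}$. If $j$ is rising, the same sum bounds this quantity by $L^{O(1)}2^{-t}e^{\delta_j(n)}$. Summing instead from $L$ down to $n$ bounds it by $L^{O(1)}(2^{-t}+e^{\delta_j(n)-\delta_j(L)})$. Taking the smaller bound proves the claim. ∎

**Corollary 2.** *Fix $\varepsilon>0$. Given $N\ge n_0$ and $p\ge1$, Algorithm 1 achieves $|\hat u_n-u_n|\le2^{-p}e^{q(n)}$ for $n_0\le n\le N$ with either of the following choices:*

- *(a) $L=O(N)$ and $t=(1+\varepsilon)p+O(\log N)$;*
- *(b) $L=O(N+p^{1/\alpha})$ and $t=p+O(\log(N+p))$.*

*Proof.* Put $p'=p+1+\lceil B\log_2L\rceil$. It suffices to have $t\ge p'$ and to bound each minimum in Proposition 5 by $2^{-p'}$.

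(a) Take $t=\lceil(1+\varepsilon)p'\rceil$ and $L=kN$. Choose the constant $k\ge2$ so that $\delta_j(kN)\ge(1+1/\varepsilon)\delta_j(N)$ for all rising $j$ and all $N\ge n_0$. If $\delta_j(n)\le\varepsilon p'\log2$, the first entry of the minimum is at most $2^{-p'}$. Otherwise
$$\delta_j(L)-\delta_j(n)\ge\delta_j(n)/\varepsilon>p'\log2,$$
and the second entry is at most $2^{-p'}$.

(b) Take $t=p'$ and $L=k\lceil N+p^{1/\alpha}\rceil$. For a large constant $k$ and some $c>0$ independent of $k$,
$$\delta_j(L)-\delta_j(n)\ge\delta_j(L)/2\ge cL^\alpha\ge p'\log2.\qquad∎$$

## VI. Complete algorithm

We compute the coefficients of $F$ and $G$ by Algorithm 1, sum both series by Horner's rule, and divide.

**Theorem 3.** *Let $y$ and $\kappa$ satisfy the equivalent conditions of Theorem 1, and fix $\varepsilon>0$. For $x\ge0$ and $p\ge1$, put*
$$X=(1+x)^\kappa,\qquad N^*=\frac{p+X}{\log(2+p/X)}=O(p+X).$$
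*In the model of Sec. IV, $y(x)$ can be computed with relative error at most $2^{-p}$ in either of the following ways:*

- *(a) in $O(N^*)$ operations at precision $(1+\varepsilon)p+O(\log(p+X))$;*
- *(b) in $O(N^*+p^\nu)$ operations at precision $p+O(\log(p+X))$.*

*The exponent $\nu\ge1$ and the implied constants depend only on $y$, $\kappa$ and, in (a), $\varepsilon$.*

*Proof.* Fix a D-finite positive pair in $\mathcal E_\kappa$. After dividing by a power of $z$, we may assume $F(0),G(0)>0$. Let $H$ be either function. It suffices to compute $H(x)$ with relative error $2^{-p-3}$. This is immediate if $H$ is a polynomial, so assume it is not.

Let $\lambda=(2+p/X)^{1/\kappa}$. As the coefficients are nonnegative,
$$\sum_{n>N}H_nx^n\le\lambda^{-N}H(\lambda x)\le\lambda^{-N}e^{O(p+X)} .$$
Since $H(x)\ge H(0)$, the tail is at most $2^{-p-5}H(x)$ for some $N=O(N^*)$ with $N\ge n_0$.

Next, apply Sec. V to $u_n=H_n$. By (6), $e^{q(n)}\le n^{O(1)}\max_{0\le i<d}H_{n+i}$. We have $H_{n+i}x^n\le H(x)$ when $x\ge1$, and $H_{n+i}x^n\le H(1)H(x)/H(0)$ when $x\le1$. In both cases,
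$$e^{q(n)}x^n\le n^{O(1)}H(x).$$
Use Corollary 2 with $p+O(\log N)$ in place of $p$, and take the first $n_0$ coefficients from the stored constants. This yields values $\hat H_n$ with
$$\sum_{n\le N}|\hat H_n-H_n|\,x^n\le2^{-p-5}H(x).$$

In particular $\sum_{n\le N}|\hat H_n|x^n\le2H(x)$. The rounding of $x$ and Horner's rule therefore add an error $O(N2^{-t}H(x))$, which is at most $2^{-p-5}H(x)$ at the stated precisions. The three errors sum to less than $2^{-p-3}H(x)$.

The costs are those of Corollary 2, with $\nu$ the larger of the two values of $1/\alpha$. ∎

For the pair of [5], the recurrence of $F$ has no rising index. That of $G$, viewed as a series in $z^3$, has a single one, with $\delta(n)=n\log9$. Thus $\nu=1$, and part (b) recovers the orders of magnitude proved in [5] for $\operatorname{Ai}$. Part (a) gives an operation count $O(p+X)$ for the whole class of Theorem 1, at the price of $\varepsilon p$ further bits.

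## VII. Outlook

Theorem 1 identifies the entire D-finite functions, positive on the half-line, to which the approach of [5] applies at a given growth. The remaining questions concern effectivity.

Our algorithm exists for each fixed function. We have not shown how to decide (A), or how to compute $a$, $m$, $q$ and the error constants, from a differential equation and initial values. Proposition 4 settles the choice of $a$ when the asymptotics of $y$ have the form assumed there. We have not implemented the method, and for $\operatorname{Ai}$ itself we expect the dedicated algorithm of [5], whose constants are explicit, to be faster. Functions with finite singularities and evaluation in complex sectors are not treated here.
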